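# A Coarse-Grid Direction Can Destroy the Acceleration of SESOP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-grid method SESOP-TG-$m$ minimizes the objective over the gradient, the coarse-grid correction and the last $m$ steps. For quadratic problems, its fixed-stepsize version is accelerated, and removing the coarse-grid direction turns it into conjugate gradients. We show that the method itself is not accelerated in the worst case. For rotated anisotropic diffusion with anisotropy ratio $\epsilon$, linear finite elements, bilinear prolongation and Galerkin coarsening, its worst-case asymptotic convergence factor is $1-\Theta(\epsilon)$ for every history length, including $m=\infty$. Optimal fixed stepsizes give $1-\Theta(\sqrt\epsilon)$. The proof rests on a local Fourier analysis that produces exact orbits of the nonlinear iteration and yields a general lower bound in terms of two symbols.

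**Key words.** SESOP, multigrid, acceleration, conjugate gradients, local Fourier analysis

**AMS subject classifications.** 65N55, 65F10, 65K05, 90C20

## 1. Introduction

SEquential Subspace OPtimization (SESOP) [8] allows any promising direction to be added to the search space, because the subspace minimization determines its weight. Hong, Yavneh and Zibulevsky [5] added the coarse-grid correction (CGC) of multigrid, obtaining the two-grid method SESOP-TG-$m$. For quadratic problems, they computed the optimal asymptotic convergence factor (ACF) of a variant with fixed stepsizes. They observed similar factors with subspace minimization, and they argued that a poor CGC should leave the method no slower than standard SESOP.

We ask whether subspace minimization guarantees either property. Is SESOP-TG-$m$ always about as fast as its best fixed-stepsize version? Is it always about as fast as the method without the CGC?

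Both answers are negative, already for a textbook discretization with standard multigrid components. For diffusion with anisotropy ratio $\epsilon\le10^{-3}$ along the grid diagonal, we construct an initial error whose energy norm is multiplied by exactly $\sqrt{1-200\epsilon}$ in every iteration, for every $m\ge1$. Without the CGC, the same error converges with ACF at most $1-1.9\sqrt\epsilon$. Up to constants, an exact Galerkin correction thus squares the number of iterations per digit. No larger order in $\epsilon$ is possible.

The rest of this section recalls the method and related work. Section 2 derives a lower bound on the ACF by local Fourier analysis (LFA). Section 3 applies the analysis to anisotropic diffusion, and Section 4 concludes. Three technical proofs are deferred to the appendices.

Throughout, $\langle u,v\rangle=u^TAv$ and $\|\cdot\|$ denote the **energy** inner product and norm, and $\|\cdot\|_2$ is the Euclidean norm.

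### 1.1. SESOP-TG for quadratic problems

Consider minimizing $\frac12x^TAx-f^Tx$, with $A$ symmetric positive definite and minimizer $x_*$. Let $I_H^h$ be the prolongation, $I_h^H=(I_H^h)^T$, and $A_H=I_h^HAI_H^h$. Then $\Pi=I_H^hA_H^{-1}I_h^HA$ is the energy-orthogonal projection onto the range of $I_H^h$. Both $A$ and $\Pi$ are self-adjoint in the energy inner product.

Write $e_k=x_*-x_k$ and $\delta_k=x_k-x_{k-1}$. The method starts without history, so $\delta_k=0$ for $k\le0$. As in [5, Section 3.2], we use no preconditioner and no pre- or post-relaxation. For $1\le m\le\infty$, SESOP-TG-$m$ is then
$$
e_{k+1}=\operatorname{argmin}\big\{\|e\|:\ e\in e_k+\operatorname{span}\{Ae_k,\ \Pi e_k,\ \delta_k,\dots,\delta_{k-m+1}\}\big\}. \tag{1.1}
$$
Its worst-case ACF is
$$
r_m=\sup_{e_0\ne0}\ \limsup_{k\to\infty}\big(\|e_k\|/\|e_0\|\big)^{1/k}.
$$
Deleting $\Pi e_k$ from (1.1) gives standard SESOP, which here coincides with conjugate gradients (CG).

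The fixed-stepsize version is
$$
e_{k+1}=e_k-c_1\delta_k-(c_2A+c_3\Pi)e_k. \tag{1.2}
$$
Let $A_\alpha=\alpha A+(1-\alpha)\Pi$, and let $\kappa_{opt}$ be the infimum of its condition number over $\alpha\in(0,1]$. The optimized stepsizes of [5, Section 3.1], which are the heavy-ball parameters [11] for $A_\alpha$, give the ACF
$$
r_{fix}=\frac{\sqrt{\kappa_{opt}}-1}{\sqrt{\kappa_{opt}}+1}. \tag{1.3}
$$
The search space in (1.1) contains $A_\alpha e_k$ for every $\alpha$. Comparison with steepest descent therefore gives
$$
r_m\le\frac{\kappa_{opt}-1}{\kappa_{opt}+1}. \tag{1.4}
$$
The question is which of these two orders describes $r_m$.

### 1.2. Slow convergence of locally optimal methods

Several ways of slowing down CG are known. Crowder and Wolfe [2] and Powell [12] obtained merely linear convergence by changing the first search direction. Knyazev and Lashuk [6] reduced flexible CG to the steepest descent rate by choosing a new adversarial preconditioner at each step. Recently, Kuruzov, Dorofeev and Gasnikov [7] proved that single-level SESOP is not accelerated on certain nonquadratic strongly convex functions.

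None of these mechanisms is available in our setting. The objective is quadratic, the start is the standard one, and the operators are fixed by the discretization. We may choose only the initial error.

Iteration (1.1) is related to multipreconditioned CG [1], which stores the past directions of each preconditioner separately. It also differs from deflated CG [10], which keeps the error orthogonal to the whole coarse space and retains the CG bound. De Sterck and He [3] used optimal stationary iterations to estimate the speed of locally optimal ones, in the setting of Anderson acceleration and nonlinear GMRES. LFA [13] has been applied to Krylov acceleration of one fixed multigrid preconditioner [14]. We know of no earlier rigorous LFA for an iteration that reoptimizes the relative weight of the two grids at every step.

## 2. Convergence factor analysis of SESOP-TG-$m$

### 2.1. When subspace minimization returns fixed stepsizes

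We first give a condition under which (1.1) selects the same stepsizes at every iteration. In this subsection, $A$ and $\Pi$ may be any bounded self-adjoint operators on a real Hilbert space.

For $0<\rho<1$, define the interval $I_\rho=\big((1-\rho)^2,(1+\rho)^2\big)\subset(0,4)$ and the measure
$$
d\nu_\rho(\lambda)=\frac{1-\rho^2}{\lambda^2}\cdot\frac{\sqrt{4\rho^2-(1+\rho^2-\lambda)^2}}{2\pi\rho^2}\,d\lambda,\qquad\lambda\in I_\rho .
$$
We call a polynomial $q(\lambda)=q_0+q_1\lambda+q_2\lambda^2$ *$\rho$-admissible* if $q_0=(1-\rho^2)q_2>0$.

**Lemma 2.1.** *Let $C=c_2A+c_3\Pi$ with $c_2\ne0$, and let $q$ be $\rho$-admissible. Assume that, for all real polynomials $f$ and $g$,*
$$
\langle f(C)e_0,\,g(C)e_0\rangle=\int fg\,d\nu_\rho,\qquad
\langle f(C)e_0,\,\Pi g(C)e_0\rangle=\int fg\,q\,d\nu_\rho. \tag{2.1}
$$
*Then, for every $1\le m\le\infty$, the iterates (1.1) satisfy (1.2) with $c_1=\rho^2$, and $\|e_k\|=\rho^k$ for all $k\ge0$. Moreover, for each $k$, the vectors $Ae_k,\Pi e_k,\delta_1,\dots,\delta_k$ are linearly independent.*

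*Proof.* On $\ell^2(\mathbb N_0)$, with standard basis $u_0,u_1,\dots$ and inner product $(\cdot,\cdot)$, let
$$
J=\operatorname{tridiag}(-\rho,\,1+\rho^2,\,-\rho),\qquad y_k=\sqrt{1-\rho^2}\sum_{j\ge k}\rho^ju_j .
$$
Put $z_0=0$ and $z_{k+1}=y_k-y_{k+1}=\sqrt{1-\rho^2}\,\rho^ku_k$. Direct multiplication gives
$$
Jy_k=z_{k+1}-\rho^2z_k. \tag{2.2}
$$
The spectral measure of $J$ at $u_0$ is the semicircle law on $I_\rho$, and $Jy_0=\sqrt{1-\rho^2}\,u_0$. Hence its spectral measure at $y_0$ is $\nu_\rho$.

Define $e_k$ by (1.2) with $c_1=\rho^2$. By (2.2), we have $e_k=f_k(C)e_0$ and $y_k=f_k(J)y_0$ with the same polynomials $f_k$. Thus (2.1) gives
$$
\langle e_j,e_k\rangle=(y_j,y_k),\qquad\langle e_j,Ce_k\rangle=(y_j,Jy_k),\qquad\langle e_j,\Pi e_k\rangle=(y_j,q(J)y_k).
$$
In particular, $\|e_k\|=\rho^k$, the steps $\delta_1,\delta_2,\dots$ are nonzero and mutually orthogonal, and $e_{k+1}$ is orthogonal to $\delta_1,\dots,\delta_{k+1}$. Also,
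$$
(y_{k+1},y_k)=\rho^{2k+2},\qquad(y_{k+1},Jy_k)=0,\qquad(Jy_{k+1},Jy_k)=-(1-\rho^2)\rho^{2k+2}.
$$
It follows that $\langle e_{k+1},Ce_k\rangle=0$ and
$$
\langle e_{k+1},\Pi e_k\rangle=\rho^{2k+2}\big(q_0-(1-\rho^2)q_2\big)=0 .
$$
Since $c_2\neq0$, the vector $e_{k+1}$ is orthogonal to the whole search space of (1.1). The difference $e_{k+1}-e_k$ belongs to that space, so $e_{k+1}$ is the minimizer.

Finally, $\delta_1,\dots,\delta_k$ and $Ce_k=\delta_{k+1}-\rho^2\delta_k$ are independent and orthogonal to $e_{k+2}$. In contrast, $\langle e_{k+2},\Pi e_k\rangle=q_0\rho^{2k+4}\ne0$. This proves the independence claim. ∎

**Remark 2.2.** The pair $(J,y_0)$ is the classical worst-case quadratic of [9, Section 2.1.4]. The corresponding geometric CG curve also arises for Wishart matrices [4]. The new ingredient is the second condition in (2.1). It makes SESOP-TG-$m$ reproduce CG for $C$ exactly, even when another combination of $A$ and $\Pi$ is far better conditioned.

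### 2.2. A lower bound by local Fourier analysis

Let $A$ be a real symmetric finite stencil on $\mathbb Z^d$, with symbol $a(\omega)>0$ for $\omega\ne0$ modulo $2\pi$. Errors belong to the completion $\mathcal H$ of the finitely supported real grid functions in the energy norm. Let the prolongation from $(2\mathbb Z)^d$ be a real finite stencil with symbol $p(\omega)$. The operator $\Pi$ projects onto the closure of its range.

Each $\theta\in(\mathbb R/\pi\mathbb Z)^d$ represents a block of harmonics $\theta+\pi\sigma$, $\sigma\in\{0,1\}^d$. Denote the values of the symbols on the block by $a_\sigma$ and $p_\sigma$, and assume that the $p_\sigma$ never all vanish. On a block $\theta\ne0$, the squared energy norm is $\sum_\sigma a_\sigma|v_\sigma|^2$, the operator $A$ is diagonal, and $\Pi$ is the orthogonal projection onto the vector $(p_\sigma)$. The squared norm in $\mathcal H$ is the integral of the squared block norms with respect to a suitably normalized Lebesgue measure $d\theta$.

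Fix $\gamma>0$, and define
$$
w_\sigma=\frac{a_\sigma|p_\sigma|^2}{\sum_\tau a_\tau|p_\tau|^2},\qquad G_\theta(b)=\sum_\sigma\frac{w_\sigma}{a_\sigma-b}\quad\text{for } b<\min_\sigma a_\sigma .
$$
Then $G_\theta'>0$ and $G_\theta(-\infty)=0$. Let $U$ be the set of $\theta\ne0$ for which
$$
G_\theta(b)=1/\gamma \tag{2.3}
$$
has a solution, and denote this solution by $b(\theta)$. In particular, $\theta\in U$ whenever a harmonic with the smallest $a_\sigma$ has $p_\sigma\ne0$.

By (2.3), the vector $v(\theta)=\big(p_\sigma/(a_\sigma-b(\theta))\big)_\sigma$ satisfies $\gamma\Pi v=(p_\sigma)$. Consequently,
$$
(A-\gamma\Pi)v=b(\theta)v,\qquad s(\theta):=\frac{\langle v,\Pi v\rangle}{\langle v,v\rangle}=\frac1{\gamma^2G_\theta'(b(\theta))}. \tag{2.4}
$$
The implicit function theorem shows that $U$ is open and that $b$ and $s$ are smooth. All three are invariant under $\theta\mapsto-\theta$.

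The next lemma obtains (2.1) by mixing eigenvectors that share an eigenvalue but have different coarse-grid content $s$.

**Lemma 2.3.** *Let $c>0$, let $q$ be $\rho$-admissible, and let $V=-V$ be an open subset of $U$. Assume that for every $\lambda\in I_\rho$ there are $\theta^-,\theta^+\in V$ with*
$$
c\,b(\theta^-)=c\,b(\theta^+)=\lambda,\qquad s(\theta^-)<q(\lambda)<s(\theta^+).
$$
*Then there is a real $e_0\in\mathcal H$, composed only of blocks in $V$, that satisfies (2.1) with $C=c(A-\gamma\Pi)$.*

*Proof.* See Appendix A. ∎

The hypothesis is easiest to check near $b=0$. There it involves only the weighted arithmetic and harmonic means
$$
\overline a(\theta)=\frac{\sum_\sigma|p_\sigma|^2a_\sigma}{\sum_\sigma|p_\sigma|^2},\qquad\underline a(\theta)=\frac{\sum_\sigma|p_\sigma|^2}{\sum_\sigma|p_\sigma|^2/a_\sigma}.
$$
Indeed, $G_\theta(0)=1/\overline a$ and $G_\theta'(0)=1/(\overline a\,\underline a)$. Hence
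$$
\operatorname{sign}b(\theta)=\operatorname{sign}\big(\overline a(\theta)-\gamma\big),\qquad s(\theta)=\underline a(\theta)/\gamma\ \text{ if } b(\theta)=0. \tag{2.5}
$$

**Theorem 2.4.** *Let $\theta^-$ and $\theta^+$ be nonzero blocks, neither of which is a local maximum of $\overline a$. Assume that*
$$
\overline a(\theta^-)=\overline a(\theta^+),\qquad R:=\underline a(\theta^+)/\underline a(\theta^-)>17 .
$$
*Then there is a real $e_0\ne0$ such that, for every $1\le m\le\infty$ and all $k\ge0$,*
$$
\|e_k\|=\Big(1-\frac{16}{R-1}\Big)^{k/2}\|e_0\| .
$$

*Proof.* Take $\gamma=\overline a(\theta^\pm)$. Then $\theta^\pm\in U$, $b(\theta^\pm)=0$, and $s(\theta^+)=Rs(\theta^-)$. Put $\rho^2=1-16/(R-1)$ and
$$
q(\lambda)=s(\theta^-)\Big(1+\frac{\lambda^2}{1-\rho^2}\Big).
$$
This polynomial is $\rho$-admissible. On the closure of $I_\rho$, it lies strictly between $s(\theta^-)$ and $s(\theta^+)$. We may therefore choose open balls $V^\pm\subset U$ around $\theta^\pm$ with $s<\inf_{I_\rho}q$ on $V^-$ and $s>\sup_{I_\rho}q$ on $V^+$.

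Neither center is a local maximum of $\overline a$, so by (2.5) each ball contains a point with $b>0$. By continuity, there is $b_0>0$ such that $b$ takes every value in $[0,b_0]$ on each ball. Apply Lemma 2.3 with $c=4/b_0$ and with $V$ the union of the two balls and their reflections. Lemma 2.1 completes the proof. ∎

## 3. Rotated anisotropic diffusion

Consider $-u_{ss}-\epsilon u_{tt}=f$, where the $s$-axis is at angle $\pi/4$ to the grid. Linear finite elements, with the cell diagonals along the strong direction, give the seven-point stencil
$$
A=\begin{bmatrix}0&-\epsilon&-\frac{1-\epsilon}2\\-\epsilon&1+3\epsilon&-\epsilon\\-\frac{1-\epsilon}2&-\epsilon&0\end{bmatrix}.
$$
Its symbol is
$$
a(\omega)=\epsilon(4-2\cos\omega_1-2\cos\omega_2)+(1-\epsilon)\big(1-\cos(\omega_1+\omega_2)\big)\le2+6\epsilon. \tag{3.1}
$$
The diagonal is constant, so Jacobi preconditioning would give the same iterates. We assume $0<\epsilon\le10^{-3}$ throughout.

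### 3.1. Bilinear prolongation

Let $p(\omega)=(1+\cos\omega_1)(1+\cos\omega_2)$. The next two lemmas estimate $\kappa_{opt}$ and supply the blocks required by Lemma 2.3.

**Lemma 3.1.** $\dfrac1{2\epsilon}\le\kappa_{opt}\le\dfrac{11}\epsilon$.

*Proof.* See Appendix B. ∎

**Lemma 3.2.** *Let $\gamma=\frac12$ and $V=\{\theta\in U:\min_\sigma a_\sigma>2\epsilon\}$. For every $\beta\in(0,\frac1{10})$ there are $\theta^-,\theta^+\in V$ with*
$$
b(\theta^-)=b(\theta^+)=\beta,\qquad s(\theta^-)<8\epsilon+2\beta,\qquad s(\theta^+)>0.86 .
$$

*Proof.* See Appendix C. ∎

We can now prove the main result.

**Theorem 3.3.** *Consider (3.1) on $\mathbb Z^2$ with bilinear prolongation and Galerkin coarsening.*

1. *There is a real, square-summable $e_0\ne0$ for which, for every $1\le m\le\infty$, the subspace minimization (1.1) returns (1.2) at every iteration, with $c_1=1-200\epsilon$, $c_2=40$ and $c_3=-20$. The errors satisfy*
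$$
\|e_k\|=(1-200\epsilon)^{k/2}\|e_0\|,\qquad k\ge0. \tag{3.2}
$$
2. *From the same $e_0$, SESOP without the CGC satisfies*
$$
\|e_k^{CG}\|\le2\,(1-1.9\sqrt\epsilon)^k\|e_0\|. \tag{3.3}
$$
3. *For every $1\le m\le\infty$,*
$$
\sqrt{1-200\epsilon}\ \le\ r_m\ \le\ 1-\epsilon/6,\qquad\text{whereas}\qquad r_{fix}\le1-\sqrt\epsilon/2 .
$$

*In particular, $1-r_m=\Theta(1/\kappa_{opt})$, uniformly in $m$.*

*Proof.* Take $\gamma=\frac12$, $c=40$, $\rho^2=1-200\epsilon$, and
$$
q(\lambda)=8\epsilon+\frac\lambda{20}+\frac{\lambda^2}{25}.
$$
This polynomial is $\rho$-admissible. For $\lambda\in I_\rho$, the number $\beta=\lambda/40$ lies in $(0,\frac1{10})$, and $8\epsilon+2\beta<q(\lambda)<0.85$. By Lemma 3.2, the hypothesis of Lemma 2.3 holds. Lemma 2.1 then gives (3.2) and the stated stepsizes.

The symbol $a$ lies in $[2\epsilon,2+6\epsilon]$ at all frequencies present in $e_0$. Thus $e_0$ is square-summable, and the Chebyshev bound for CG applies with $\kappa=(1+3\epsilon)/\epsilon$. Since $2/(\sqrt\kappa+1)>1.9\sqrt\epsilon$, we obtain (3.3).

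The remaining claims follow from (3.2), (1.3), (1.4) and Lemma 3.1. ∎

**Remark 3.4.** For $\epsilon=10^{-6}$, reducing this error by a factor of $10^6$ takes more than 138,000 iterations with the CGC and fewer than 7,700 without it. The stepsizes are bounded independently of $\epsilon$, and $c_3$ is negative. The minimization thus settles on a combination of the two grids outside the range $\alpha\in(0,1]$.

### 3.2. Finite grids

The slow convergence also occurs on bounded domains.

**Corollary 3.5.** *Fix $\epsilon$ and $k_0$. Consider the same method on $\Omega_n=\{-2n+1,\dots,2n-1\}^2$ with Dirichlet boundary conditions. For all sufficiently large $n$, there is a nonempty open set of initial errors for which, for every $1\le m\le\infty$ and $k\le k_0$,*
$$
\|e_k\|>\tfrac12(1-200\epsilon)^{k/2}\|e_0\|,
$$
*while SESOP without the CGC satisfies (3.3) for $k\le k_0$.*

*Proof.* The functions supported in $\Omega_n$ form increasing subspaces $\mathcal H_n\subset\mathcal H$ with dense union. Let $A_n$ and $\Pi_n$ be the operators of the Dirichlet problem.

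The norms of the $A_n$ are at most $2+6\epsilon$, and $A_nv=Av$ for each finitely supported $v$ once $n$ is large. The $\Pi_n$ are orthogonal projections onto increasing spaces whose union is dense in the range of $\Pi$. Hence, if $v_n\in\mathcal H_n$ converges to $v$, then $A_nv_n\to Av$ and $\Pi_nv_n\to\Pi v$.

Choose $e_0^{(n)}\in\mathcal H_n$ converging to the vector $e_0$ of Theorem 3.3. By Lemma 2.1, the nonzero search directions of the limiting orbit are linearly independent, so their Gram matrices are invertible. Induction on $k$ gives $e_k^{(n)}\to e_k$. Only finitely many history lengths are distinct up to step $k_0$, so the convergence is uniform in $m$.

Likewise, $Q_k(A_n)e_0^{(n)}\to Q_k(A)e_0$ for the Chebyshev residual polynomials $Q_k$ used in (3.3). Both claimed inequalities are strict in the limit, so they hold for large $n$. By the same continuity, they also hold near $e_0^{(n)}$. ∎

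Consequently, no mesh-independent estimate $\|e_k\|\le Mr^k\|e_0\|$ can hold with $r<\sqrt{1-200\epsilon}$, even if $M$ depends on $\epsilon$ and $m$.

### 3.3. Dependence on the order of the intergrid transfers

Higher-order interpolation improves the factors reported in [5], but it does not restore acceleration here. Let $p(\omega)=p_1(\omega_1)p_1(\omega_2)$ be a fixed tensor-product prolongation as in Section 2.2, and put
$$
\eta(t)=\frac{|p_1(t)|^2-|p_1(t+\pi)|^2}{|p_1(t)|^2+|p_1(t+\pi)|^2}.
$$
Since the stencil is real, $\eta(\pi/2)=0$.

**Corollary 3.6.** *If $\eta'(\pi/2)\ne0$ and $\eta(\pi/4)\ne0$, then, as $\epsilon\to0$,*
$$
r_m\ge1-64\epsilon-O(\epsilon^2)\qquad\text{uniformly in }1\le m\le\infty .
$$

*Proof.* Averaging (3.1) over the harmonics of $(t,t)$ gives
$$
\overline a(t,t)=1+3\epsilon-\eta(t)\big[4\epsilon\cos t+(1-\epsilon)\eta(t)\cos2t\big].
$$
At $\theta^-=(\pi/2,\pi/2)$, the four $|p_\sigma|$ are equal, and the $a_\sigma$ are $4\epsilon$ and $2+2\epsilon$, each taken twice. Hence $\overline a(\theta^-)=1+3\epsilon$ and $\underline a(\theta^-)=8\epsilon(1+\epsilon)/(1+3\epsilon)$. With $t=\pi/2+\tau$ and $\eta_1=\eta'(\pi/2)$,
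$$
\overline a(t,t)=1+3\epsilon+\big(4\epsilon\eta_1+(1-\epsilon)\eta_1^2\big)\tau^2+O(\tau^3).
$$
Thus $\theta^-$ is not a local maximum when $\epsilon$ is small.

By the implicit function theorem, the bracket has a simple zero $t^+=\pi/4+O(\epsilon)$, at which $\overline a(t,t)-(1+3\epsilon)$ changes sign. At $\theta^+=(t^+,t^+)$, all four $a_\sigma$ equal $1+O(\epsilon)$. Theorem 2.4 therefore applies with $R=(1+O(\epsilon))/(8\epsilon)$. ∎

Piecewise constant prolongation has $\eta(t)=\cos t$. Centered Lagrange interpolation on $2n$ points has $p_1=1+u$, where $u(t+\pi)=-u(t)$, $u(\pi/2)=0$, and $u'$ is a nonzero multiple of $\sin^{2n-1}t$. In that case $\eta=2u/(1+u^2)$. The corollary thus covers $2\times2$ aggregation and bilinear, bicubic and all higher-order Lagrange prolongations.

## 4. Conclusion

Subspace minimization in SESOP-TG-$m$ guarantees neither the rate of the optimal fixed stepsizes nor that of SESOP without the coarse grid. For a standard anisotropic problem, its worst-case ACF has the steepest descent order $1-\Theta(1/\kappa_{opt})$, however much history is kept. Fixed stepsizes were proposed in [5] to save work. Our analysis shows that they can also improve the order of the worst-case iteration count.

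These are worst-case statements in exact arithmetic. The recurrence of Theorem 3.3 amplifies some components that are absent from $e_0$, so we make no claim about rounding errors or typical initial errors. The results do not conflict with the experiments in [5], whose nine-point stencil remains $h$-elliptic at angle $\pi/4$. We have not determined the sharp constant in $1-r_m$, or whether the constraint $c_2,c_3\ge0$ restores acceleration.

## Appendix A. Proof of Lemma 2.3

Write $\Lambda(\theta)=c\,b(\theta)$, and define the symmetric open sets
$$
W^\pm=\big\{\theta\in V:\ \Lambda(\theta)\in I_\rho,\ \ \pm\big(s(\theta)-q(\Lambda(\theta))\big)>0\big\}.
$$
Let $\mu^\pm$ be the image under $\Lambda$ of the measure $d\theta$ on $W^\pm$. By hypothesis, $\Lambda(W^\pm)=I_\rho$.

By Sard's theorem, almost every $\lambda\in I_\rho$ is attained at a point of $W^\pm$ where $\nabla\Lambda\ne0$. Near that point, $\Lambda$ can be used as a coordinate. Hence $\mu^\pm$ dominates a positive multiple of Lebesgue measure on a neighborhood of $\lambda$. Countably many such neighborhoods cover almost all of $I_\rho$, so $\nu_\rho$ is absolutely continuous with respect to both $\mu^+$ and $\mu^-$.

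Put
$$
\chi^\pm(\theta)=\frac{d\nu_\rho}{d\mu^\pm}\big(\Lambda(\theta)\big)\,\mathbf 1_{W^\pm}(\theta).
$$
The image of $\chi^\pm d\theta$ under $\Lambda$ is $\nu_\rho$. The function $|s-q(\Lambda)|$ is positive and bounded on $W^\pm$. Thus the image of $|s-q(\Lambda)|\chi^\pm d\theta$ is $h^\pm d\nu_\rho$, for some bounded functions $h^\pm>0$. Define
$$
\chi=\frac{h^-(\Lambda)\,\chi^++h^+(\Lambda)\,\chi^-}{h^+(\Lambda)+h^-(\Lambda)}
$$
on $W^+\cup W^-$, and $\chi=0$ elsewhere. The image of $\chi\,d\theta$ is again $\nu_\rho$. The image of $(s-q(\Lambda))\chi\,d\theta$ is zero, because the contributions of $W^+$ and $W^-$ cancel. Therefore, for every polynomial $F$,
$$
\int F(\Lambda)\,\chi\,d\theta=\int F\,d\nu_\rho,\qquad\int F(\Lambda)\,s\,\chi\,d\theta=\int F\,q\,d\nu_\rho. \tag{A.1}
$$

Let $e_0$ have the block $\chi(\theta)^{1/2}v(\theta)/\|v(\theta)\|$ at each $\theta\in V$, and zero blocks elsewhere. The functions $\chi$, $a$, $b$ and $\|v\|$ are even, and $p(-\omega)=\overline{p(\omega)}$. Hence $e_0$ is real. By (2.4), applying $f(C)$ multiplies each block of $e_0$ by $f(\Lambda(\theta))$. Taking $F=fg$ in (A.1) now gives (2.1). ∎

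## Appendix B. Proof of Lemma 3.1

On the block $(\pi/2,\pi/2)$, the eigenvalues $4\epsilon$ and $2+2\epsilon$ of $A$ are both double. Since $\Pi$ has rank one there, each eigenspace contains a null vector of $\Pi$. The block symbol is continuous near this point, so $4\epsilon\alpha$ and $(2+2\epsilon)\alpha$ belong to the spectrum of $A_\alpha$. This proves the lower bound.

For the upper bound, we use the standard stable-splitting argument [15]. Represent the blocks by the low frequencies $\theta\in[-\pi/2,\pi/2)^2$. Split a finitely supported $v$ into its low- and high-frequency parts, $v=v_{low}+v_{high}$. Let $v_c$ be the prolongated function whose low-frequency part is $v_{low}$, and put $v_f=v-v_c$.

The three ratios $p_\sigma/p_{00}$ with $\sigma\ne(0,0)$ are $\tau_1$, $\tau_2$ and $\tau_1\tau_2$, where
$$
\tau_j=\frac{1-\cos\theta_j}{1+\cos\theta_j}\le1-\cos\theta_j\le1 .
$$
Their squares sum to at most $\frac32(\tau_1+\tau_2)\le3a(\theta)/(4\epsilon)$. Also, $a\ge2\epsilon$ at all high frequencies. Consequently,
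$$
\|v_f\|_2\le\sqrt{\tfrac1{2\epsilon}}\,\|v_{high}\|+\sqrt{\tfrac3{4\epsilon}}\,\|v_{low}\|\le\sqrt K\,\|v\|,\qquad K=\frac5{4\epsilon}\ge1250 .
$$
By (3.1),
$$
\|v_c\|^2\le\big(1+\sqrt{2.006K}\big)^2\|v\|^2\le2.1K\|v\|^2 .
$$
The Cauchy–Schwarz inequality now yields
$$
\|v\|^2=(Av)^Tv_f+\langle\Pi v,v_c\rangle\le\langle(A+2\Pi)v,v\rangle^{1/2}\Big(\|v_f\|_2^2+\tfrac12\|v_c\|^2\Big)^{1/2}.
$$
The spectrum of $A+2\Pi=3A_{1/3}$ therefore lies in $[1/(2.05K),\,4.006]$. Its condition number is less than $11/\epsilon$. ∎

## Appendix C. Proof of Lemma 3.2

With $\gamma=\frac12$, equations (2.3) and (2.4) read $G_\theta(b)=2$ and $s=4/G_\theta'(b)$.

**The block $\theta^+$.** Take $\theta=(\theta_1,0)$ with $x=\cos\theta_1\in(0,1)$, and put $\mu=1+\epsilon$. Two harmonics have $a_\sigma=\mu(1\mp x)$ and $w_\sigma=(1\pm x)/2$. The other two have $p_\sigma=0$ and $a_\sigma>\mu(1-x)$. With $t=\mu-\beta\in(0.9,\mu)$,
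$$
G_\theta(\beta)=\frac{t+\mu x^2}{t^2-\mu^2x^2}.
$$
Choose $x$ by $\mu x^2=t(2t-1)/(1+2\mu)$. Then $0<x<0.6$, so $\min_\sigma a_\sigma>0.4$. Also $G_\theta(\beta)=2$. Hence $\theta\in V$ and $b(\theta)=\beta$.

At this point,
$$
t^2-\mu^2x^2=\frac{t(t+\mu)}{1+2\mu},\qquad G_\theta'(\beta)=\frac{4t-1}{t^2-\mu^2x^2}.
$$
The inequality $4t(t+1)>2.6(4t-1)$ holds for all real $t$. Thus
$$
s(\theta)=\frac{4t(t+\mu)}{(4t-1)(1+2\mu)}>\frac{2.6}{3.002}>0.86 .
$$

**The block $\theta^-$.** Divide the harmonics into $L=\{00,11\}$ and $H=\{10,01\}$, and put $w_L=w_{00}+w_{11}$. Suppose that $a_\sigma-b\ge1.71$ on $H$. Then
$$
\sum_{\sigma\in L}\frac{w_\sigma}{a_\sigma-b}\ge2-\frac1{1.71}>\sqrt2 .
$$
By the Cauchy–Schwarz inequality, the square of the left side is at most $w_LG_\theta'(b)$. We have proved the implication
$$
a_\sigma-b\ge1.71\ \text{ on }H\quad\Longrightarrow\quad s\le2w_L. \tag{C.1}
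$$
We apply it on two segments that meet at $(\pi/2,-\pi/2)$. On both, $x=\cos\theta_1$ and $0\le\theta_1\le\pi/2$.

*(I) $\theta=(\theta_1,-\theta_1)$ with $0\le x\le3/7$.* The symbols are
$$
L:\ \ a_\sigma=4\epsilon(1\mp x),\ \ p_\sigma=(1\pm x)^2;\qquad H:\ \ a_\sigma=2+2\epsilon,\ \ p_\sigma=1-x^2 .
$$
All $a_\sigma$ exceed $2\epsilon$ and all $p_\sigma$ are nonzero, so the segment lies in $V$. With $\xi=(2+6x^2)/(1-x^2)\le3.8$, we find
$$
w_L=\frac{\epsilon\xi}{1+\epsilon+\epsilon\xi},\qquad\overline a=\Big(\frac{1-x^2}{1+x^2}\Big)^2(1+\epsilon+\epsilon\xi).
$$
Since $b<4\epsilon$, (C.1) applies and gives $s\le7.6\epsilon$ on the whole segment. At $x=3/7$ we have $\overline a=(20/29)^2(1+4.8\epsilon)<\frac12$, so $b<0$ there by (2.5).

*(II) $\theta=(\theta_1,-\pi/2)$ with $0\le x\le1$.* With $y=\sin\theta_1$, the symbols are
$$
L:\ \ a_\sigma=\epsilon(4\mp2x)+(1-\epsilon)(1-y);\qquad H:\ \ a_\sigma=\epsilon(4\mp2x)+(1-\epsilon)(1+y),
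$$
and $p_\sigma=1\pm x$ in both groups. The smallest value is $a_{00}>2\epsilon$, and $p_{00}\ne0$. Hence this segment also lies in $V$. At $x=1$, both harmonics with $p_\sigma\neq0$ have $a_\sigma=1+\epsilon$, so $b=\frac12+\epsilon$.

Now consider a point of (II) with $0<b<\frac1{10}$. The weights $n_\sigma=|p_\sigma|^2/\sum_\tau|p_\tau|^2$ sum to $\frac12$ on each of $L$ and $H$. Moreover,
$$
\overline a=1+3\epsilon-\frac{4\epsilon x^2}{1+x^2}>1,\qquad\text{so}\qquad w_\sigma=\frac{n_\sigma a_\sigma}{\overline a}\le n_\sigma a_\sigma .
$$
The function $a/(a-b)$ decreases in $a$, and $a_\sigma\ge1$ on $H$. Therefore
$$
2=G_\theta(b)\le\frac12\cdot\frac{a_{00}}{a_{00}-b}+\frac12\cdot\frac{10}9,
$$
which gives $a_{00}\le26b/17<1.6b$. On $H$ we have $a_\sigma>2-a_{00}$, so $a_\sigma-b>1.74$. By (C.1),
$$
s\le2w_L\le a_{11}\le a_{00}+4\epsilon<2b+8\epsilon .
$$

Along the union of (I) and (II), the continuous function $b$ passes from a negative value to $\frac12+\epsilon$. It therefore takes the value $\beta$. On either segment, such a point satisfies $s<8\epsilon+2\beta$. ∎

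## References

[1] R. Bridson and C. Greif, *A multipreconditioned conjugate gradient algorithm*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1056–1068.

[2] H. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 16 (1972), pp. 431–433.

[3] H. De Sterck and Y. He, *On the asymptotic linear convergence speed of Anderson acceleration, Nesterov acceleration, and nonlinear GMRES*, SIAM J. Sci. Comput., 43 (2021), pp. S21–S46.

[4] P. Deift and T. Trogdon, *The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic*, Quart. Appl. Math., 79 (2021), pp. 125–161.

[5] T. Hong, I. Yavneh, and M. Zibulevsky, *Merging multigrid optimization with SESOP*, arXiv:1812.06896, 2018.

[6] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.

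[7] I. Kuruzov, I. Dorofeev, and A. Gasnikov, *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727, 2026.

[8] G. Narkiss and M. Zibulevsky, *Sequential subspace optimization method for large-scale unconstrained problems*, Tech. Report CCIT 559, Technion, 2005.

[9] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

[10] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal., 24 (1987), pp. 355–365.

[11] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., 4 (1964), pp. 1–17.

[12] M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Programming, 11 (1976), pp. 42–49.

[13] R. Wienands and W. Joppich, *Practical Fourier Analysis for Multigrid Methods*, Chapman & Hall/CRC, 2005.

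[14] R. Wienands, C. W. Oosterlee, and T. Washio, *Fourier analysis of GMRES(m) preconditioned by multigrid*, SIAM J. Sci. Comput., 22 (2000), pp. 582–603.

[15] J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.
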